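\documentclass[reqno,centertags,12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\Jl}{\mathcal{J}_{l,\times}}
\newcommand{\Arg}{\operatorname{Arg}_{[0,\pi)}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Multiplicative perturbations of $\beta$-ensembles]{An elementary approach to rank one multiplicative perturbations of $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

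\begin{abstract}
We give a short proof of the Alpan--Kozhan formulas for the joint eigenvalue density of $(I+ile_1e_1^*)\calJ$, where $\calJ$ is a Gaussian or Laguerre $\beta$-ensemble, $\beta>0$, and $l>0$ is independent of $\calJ$ and has a density (or is fixed, in the singular Laguerre case). Polynomial division yields the density, and an $LU$ factorization yields its support.
\end{abstract}

\maketitle

\section{Introduction}

Take a Gaussian or Wishart random matrix $H$ of size $n$, and an independent matrix $\Gamma\ge0$ of rank one. The additive perturbation $H+i\Gamma$ models a quantum system with one open channel. Its joint eigenvalue density was found for Gaussian $H$ in \cite{Ull,SZ,SS,FK}, and for the Gaussian, Laguerre and chiral $\beta$-ensembles in \cite{Koz,AK22}. See \cite{For} for a survey.

The multiplicative perturbation
\begin{equation}\label{eq:mult}
(I_n+i\Gamma)H
\end{equation}
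goes back to O'Rourke--Wood \cite{OW}. Alpan and Kozhan \cite{AK} computed the joint eigenvalue density of its tridiagonal model for every $\beta>0$. Their proof, the only one we know of, passes through the spectral measure and has three substantial inputs: the law of that measure \cite{DE,Koz}, two Jacobians in the spectral weights \cite{Koz}, and the generalized Hermite--Biehler theorems of Kozhan--Tyaglov \cite{KT}, which together with Wendroff's theorem \cite{Wen} identify the attainable spectra.

We prove the three theorems of \cite{AK}, with their constants and under the same hypotheses, using none of these inputs. They are Theorems~\ref{thm:G}, \ref{thm:L1} and~\ref{thm:L2} below. In the first two the size $l=\|\Gamma\|$ of the perturbation has a density, and in the third it is fixed. The proofs start from the independent matrix entries and need only textbook linear algebra and calculus. Section~\ref{s:classical} recalls how the orthogonal, unitary, symplectic and chiral cases follow by tridiagonalization.

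There are two ideas. The first is to use as coordinates the coefficients of the characteristic polynomials $p$ and $q$ of a Jacobi matrix and of its lower right corner. The three-term recurrence is Euclid's algorithm for $p$ and $q$. This makes the Jacobian a monomial, and turns the $\beta$-ensemble weight into a power of the resultant of $p$ and $q$. For fixed $l$, the perturbed characteristic polynomial is linear in $(p,q)$. The second idea is to factor $I_n+i\Gamma=LU$. Then \eqref{eq:mult} is lower triangular exactly when $UHU^*$ is diagonal, and this settles the direct and the inverse spectral problem together.

Several ingredients have predecessors. Formula \eqref{eq:h} is in \cite{KT,AK}, and evaluating $h+\bar h=2p$ at the zeros of $h$ is a device from \cite{Koz}. The product formula \eqref{eq:Rpq} is Schur's \cite[\S6.71]{Sze}; see also \cite[Lemma~2.7]{DE}. Forrester--Rains \cite{FR} exploit a triangular structure similar to that of Lemma~\ref{lem:jac}, with moments in place of coefficients, and Killip--Kozhan \cite{KK} pass from recurrence coefficients to zeros for polynomials on the unit circle. The link between congruence and the arguments of eigenvalues, which underlies Lemma~\ref{lem:conf}, goes back to Horn--Steinberg \cite{HS}; see also \cite{WCKQ}.

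\section{Gaussian ensembles}

\subsection{Gaussian $\beta$-ensemble}

A \emph{Jacobi matrix} $\calJ$ of size $N$ is a real symmetric tridiagonal matrix with diagonal $b_1,\dots,b_N$ and off-diagonal $a_1,\dots,a_{N-1}>0$. We parametrize it by the $b_j$'s and $\alpha_j=a_j^2$. For $\beta>0$, the ensemble $\mathrm{G}\beta\mathrm{E}_n$ of Dumitriu--Edelman \cite{DE} has size $n$ and independent entries, with $b_j$ standard normal and $\alpha_j$ gamma distributed with shape $\beta(n-j)/2$ and scale $1$. Its law is therefore
\begin{equation}\label{eq:GbE}
\frac{e^{-\frac12\tr\calJ^2}}{Z_n}\prod_{j=1}^{n-1}\alpha_j^{\beta(n-j)/2-1}\,d\alpha\,db,
\qquad Z_n=(2\pi)^{n/2}\prod_{j=1}^{n-1}\Gamma(\beta j/2).
\end{equation}

\subsection{Multiplicative perturbation of $\mathrm{G}\beta\mathrm{E}_n$}

For $l>0$ put
\[
\Jl=(I_N+ile_1e_1^*)\calJ .
\]
For nonreal $\zeta$, let $\Arg\zeta$ be the angle $\theta\in(0,\pi)$ with $\zeta\in e^{i\theta}\bbR$. Write $\bbC_+$ for the open upper half-plane. For $\mathbf z=(z_1,\dots,z_s)\in(\bbC\setminus\bbR)^s$ set
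\[
\Theta(\mathbf z)=\sum_{j=1}^s\Arg z_j,\qquad
D_\beta(\mathbf z)=\frac{1}{s!}\prod_{j,k=1}^s\Big|\frac{z_j-\bar z_k}{2^{1/s}}\Big|^{\beta/2-1}\prod_{j<k}|z_j-z_k|^2 .
\]
Thus $D_\beta$ includes the constant $1/(s!\,2^{s(\beta/2-1)})$. Eigenvalues are always listed in uniformly random order, and their densities refer to $d^2\mathbf z=d^2z_1\cdots d^2z_s$.

\begin{theorem}[{\cite[Thm~2.1]{AK}}]\label{thm:G}
Let $\beta>0$, let $\calJ$ be from $\mathrm{G}\beta\mathrm{E}_n$, and let $l>0$ be independent of $\calJ$ with density $F$. Then the eigenvalues of $\Jl$ lie almost surely in
\[
\Omega_n=\{\mathbf z\in(\bbC\setminus\bbR)^n:\Theta(\mathbf z)<\pi/2\},
\]
and their density there is
\begin{equation}\label{eq:G}
\frac1{Z_n}\,e^{-\frac12\left((\sum_j\Re z_j)^2-\sum_{j\ne k}\Re(z_jz_k)\right)}\,
\frac{l^{1-\beta n/2}F(l)}{\big|\Re\prod_jz_j\big|^{\beta/2}}\,D_\beta(\mathbf z),
\end{equation}
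where $l=\tan\Theta(\mathbf z)$.
\end{theorem}

\begin{remarks}
1. By $\Gamma(1+x)=x\Gamma(x)$, the number $n!\,Z_n$ equals $g_{\beta,n}c_{\beta,n}$ in the notation of \cite{AK}, so the normalizations agree.

2. In \cite{AK} the support is displayed as the set where $\tan\Theta(\mathbf z)$ lies in the support of the law of $l$. The factor $F(l)$ enforces this. The restriction $\Theta<\pi/2$, which appears in \cite[Lemma~2.3]{AK}, has to be understood as well: two points of argument $5\pi/8$ have $\tan\Theta=1$, but do not form the spectrum of any $\Jl$.
\end{remarks}

\subsection{Eigenvalue configurations}

Let $p_j$ be the characteristic polynomial of the matrix left after erasing the first $j$ rows and columns of $\calJ$, with $p_N=1$. Write $p=p_0$, $q=p_1$, and $h(z)=\det(zI_N-\Jl)$. For $N\ge2$, expansion along the first row gives
\begin{equation}\label{eq:rec}
p_0=(z-b_1)p_1-\alpha_1p_2 .
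\end{equation}
The operations $\Re$, $\Im$ and complex conjugation act on polynomials coefficientwise. For monic $P$ and $Q$, let $R(P,Q)$ be the product of $|Q(\zeta)|$ over the zeros $\zeta$ of $P$, with multiplicity. This is the modulus of the resultant, and $R(P,Q)=R(Q,P)$. If $P$ has zeros $z_j$, then $R(P,\bar P)=\prod_{j,k}|z_j-\bar z_k|$, which vanishes if some $z_j$ is real.

\begin{lemma}\label{lem:res}
For every Jacobi matrix of size $N$ and every $l>0$,
\begin{align}
h&=p+il(p-zq),\label{eq:h}\\
R(p,q)&=\prod_{j=1}^{N-1}\alpha_j^{N-j}>0,\label{eq:Rpq}\\
R(h,\bar h)&=(2l)^N|p(0)|\,R(p,q).\label{eq:Rhh}
\end{align}
If $\det\calJ=0$, then the polynomials $f=p/z$ and $g=h/z=f+il(f-q)$ satisfy
\begin{equation}\label{eq:sing}
\begin{gathered}
R(p,q)=|q(0)|\,R(f,q),\qquad R(g,\bar g)=(2l)^{N-1}R(f,q),\\
l\Re g(0)-\Im g(0)=lq(0),
\end{gathered}
\end{equation}
and none of these three numbers is zero.
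\end{lemma}

\begin{proof}
The first row of $zI_N-\Jl$ is $(1+il)$ times that of $zI_N-\calJ$, minus $ilze_1^*$. The other rows agree, so \eqref{eq:h} holds. Evaluating \eqref{eq:rec} at the $N-1$ zeros of $p_1$ gives $R(p_0,p_1)=\alpha_1^{N-1}R(p_1,p_2)$, and \eqref{eq:Rpq} follows by induction.

We have $\bar h=2p$ at the zeros of $h$, and $h=-ilzq$ at the zeros of $p$. Hence $R(h,\bar h)=2^NR(h,p)=(2l)^N|p(0)|R(p,q)$. The same argument for $g$ and $f$ gives the second identity in \eqref{eq:sing}, and the other two are immediate. Finally, $q(0)$ and $R(f,q)$ are nonzero by \eqref{eq:Rpq}.
\end{proof}

The next lemma is due to Kozhan--Tyaglov \cite{KT}, who prove it by following the argument of $h$ along the real line. We give a different proof.

\begin{lemma}\label{lem:conf}
Fix $l>0$.
\begin{itemize}
\item[(a)] As $\calJ$ runs over the invertible Jacobi matrices of size $N$, the spectrum of $\Jl$ runs over all $\mathbf z\in(\bbC\setminus\bbR)^N$ with $\Theta(\mathbf z)=\arctan l$. Moreover, $\calJ>0$ if and only if $\mathbf z\in\bbC_+^N$.
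\item[(b)] As $\calJ$ runs over the singular Jacobi matrices $\calJ\ge0$ of size $N$, the spectrum of $\Jl$ runs over all $(\mathbf z,0)$ with $\mathbf z\in\bbC_+^{N-1}$ and $\Theta(\mathbf z)<\arctan l$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v\in\bbC^N$ with $\|v\|^2=l$, and put $s_j=|v_1|^2+\dots+|v_j|^2$, $s_0=0$. The leading principal minors of $M=I_N+ivv^*$ are $1+is_j\neq0$. So $M=LU$, where $U$ is upper triangular with unit diagonal, and $L$ is lower triangular with $L_{jj}=(1+is_j)/(1+is_{j-1})$. The arguments
\[
\theta_j=\arg L_{jj}=\arctan s_j-\arctan s_{j-1}
\]
are nonnegative and add up to $\arctan l$. For Hermitian $H$ write
\[
MH=L\,(UHU^*)\,(U^*)^{-1}.
\]
The outer factors are invertible and lower triangular, and the middle one is Hermitian. Therefore
\begin{equation}\label{eq:key}
MH\text{ is lower triangular}\iff UHU^*=\diag(r_1,\dots,r_N),\quad r_j\in\bbR,
\end{equation}
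and in that case the eigenvalues of $MH$ are the numbers $r_jL_{jj}$.

Given $\calJ$, Schur's theorem provides a unitary $W$ such that $W^*\Jl W$ is lower triangular. This matrix is $MH$ with $v=\sqrt l\,W^*e_1$ and $H=W^*\calJ W$. So the eigenvalues of $\Jl$ are $r_jL_{jj}$, where $\diag(r_j)$ is congruent to $\calJ$. In case (a) they are nonreal by \eqref{eq:Rhh}. Hence $\Theta(\mathbf z)=\sum\theta_j=\arctan l$, and they all lie in $\bbC_+$ exactly when all $r_j>0$, that is, when $\calJ>0$. In case (b) all $r_j\ge0$, and the zeros $z_1,\dots,z_{N-1}$ of $g$ are nonreal by \eqref{eq:sing}. Hence they lie in $\bbC_+$, and $\Theta(\mathbf z)\le\arctan l$. Equality would mean $\Im g(0)=l\Re g(0)$, which \eqref{eq:sing} excludes.

Conversely, given $\mathbf z$, let $\theta_j=\Arg z_j$; in case (b) add $z_N=0$ and $\theta_N=\arctan l-\Theta(\mathbf z)$. All $\theta_j$ are positive, so $s_j=\tan(\theta_1+\dots+\theta_j)$ defines a vector $v$ with positive coordinates and $\|v\|^2=l$. The numbers $r_j=z_j/L_{jj}$ are real. Put $H=U^{-1}\diag(r_j)(U^*)^{-1}$. By \eqref{eq:key}, $MH$ has eigenvalues $z_1,\dots,z_N$. In case (a), $H$ is invertible. In case (b), $H\ge0$ and $\ker H$ is spanned by $U^*e_N=e_N$.

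No eigenvector of $H$ is orthogonal to $v$. Indeed, it would be an eigenvector of $MH$ with the same real eigenvalue. This forces case (b) and the eigenvalue $0$, whereas $e_N$ is not orthogonal to $v$. So $v$ is cyclic for $H$. Gram--Schmidt applied to $v,Hv,\dots,H^{N-1}v$ gives an orthonormal basis in which $H$ is a Jacobi matrix $\calJ$ and $v=\sqrt l\,e_1$. In this basis $MH=\Jl$.
\end{proof}

\subsection{Jacobians}

For a monic polynomial $P$, let $dP$ be Lebesgue measure on its nonleading coefficients. These are real for $p_j,q,f$ and complex for $h,g$. An identity between differentials records the modulus of a Jacobian determinant.

We recall the Jacobian of the map from zeros to coefficients. If $h=\prod_{j=1}^s(z-z_j)$, then
\begin{equation}\label{eq:vdm}
dh=\prod_{j<k}|z_j-z_k|^2\,d^2\mathbf z ,
\end{equation}
and the map is $s!$-to-one off a null set. (The polynomials $\partial h/\partial z_j$, evaluated at the $z_k$'s, form the diagonal matrix $\diag(-h'(z_j))$. Its determinant is $\pm\prod_{j<k}(z_j-z_k)^2$, and evaluation contributes one Vandermonde factor. So the complex Jacobian is $\pm\prod_{j<k}(z_j-z_k)$.)

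\begin{lemma}\label{lem:jac}
For Jacobi matrices of size $N$, the map $(\alpha,b)\mapsto(p,q)$ is injective, and
\begin{equation}\label{eq:jac1}
dp\,dq=\prod_{j=1}^{N-1}\alpha_j^{N-j-1}\,d\alpha\,db .
\end{equation}
On the set $p(0)\ne0$, $l>0$, the map $(p,q,l)\mapsto h$ is injective, and
\begin{equation}\label{eq:jac2}
dh=l^{N-1}|p(0)|\,dp\,dq\,dl .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is trivial for $N=1$. For $N\ge2$, \eqref{eq:rec} is the division of $p_0$ by $p_1$ with remainder $-\alpha_1p_2$. So $(p_0,p_1)$ determines $b_1,\alpha_1,p_2$. For fixed $p_1$, the polynomial $p_0$ is an affine function of $b_1$ and the $N-1$ coefficients of $\alpha_1p_2$, and this map is triangular with $-1$ on the diagonal. Those coefficients depend on $(\alpha_1,p_2)$ with Jacobian $\alpha_1^{N-2}$. Thus
\[
dp_0\,dp_1=\alpha_1^{N-2}\,db_1\,d\alpha_1\,dp_1\,dp_2,
\]
and induction proves the first claim.

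By \eqref{eq:h}, $\Re h=p$ and $\Im h=lp-lzq$. For fixed $p$, the constant term of $\Im h$ is $lp(0)$, which determines $l$. For fixed $p$ and $l$, the other $N-1$ coefficients of $\Im h$ are $-l$ times the nonleading coefficients of $q$, plus constants. This proves the second claim.
\end{proof}

Combining \eqref{eq:jac1} with \eqref{eq:Rpq} gives the identity on which all three theorems rest:
\begin{equation}\label{eq:weight}
\prod_{j=1}^{N-1}\alpha_j^{\beta(N-j)/2-1}\,d\alpha\,db=R(p,q)^{\beta/2-1}\,dp\,dq .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:G}}

For later use, let $\calJ$ have size $n$ and any law of the form
\begin{equation}\label{eq:Phi}
\Phi(p)\prod_{j=1}^{n-1}\alpha_j^{\beta(n-j)/2-1}\,d\alpha\,db ,
\end{equation}
with $\Phi\ge0$ a measurable function of the characteristic polynomial. Almost surely $p(0)\ne0$. By Lemmas~\ref{lem:conf}(a) and~\ref{lem:jac}, the map $(\calJ,l)\mapsto h$ is a diffeomorphism from $\{\det\calJ\neq0,\ l>0\}$ onto the set of monic polynomials with zeros in $\Omega_n$, and $l=\tan\Theta(\mathbf z)$. By \eqref{eq:weight}, \eqref{eq:Rhh} and \eqref{eq:jac2}, the law of $h$ is
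\[
\Phi(p)\,R(p,q)^{\beta/2-1}F(l)\,dp\,dq\,dl
=\Phi(p)\left(\frac{R(h,\bar h)}{(2l)^n|p(0)|}\right)^{\beta/2-1}\frac{F(l)\,dh}{l^{n-1}|p(0)|}.
\]
Since $p=\Re h$, it follows from \eqref{eq:vdm} that the eigenvalues have density
\begin{equation}\label{eq:master}
\Phi(\Re h)\,\frac{l^{1-\beta n/2}F(l)}{\big|\Re\prod_jz_j\big|^{\beta/2}}\,D_\beta(\mathbf z)
\qquad\text{on }\Omega_n .
\end{equation}
For $\mathrm{G}\beta\mathrm{E}_n$ we have $\Phi=Z_n^{-1}e^{-\frac12\tr\calJ^2}$. The coefficients of $z^{n-1}$ and $z^{n-2}$ in $p=\Re h$ give $\tr\calJ^2=(\sum_j\Re z_j)^2-\sum_{j\ne k}\Re(z_jz_k)$, so \eqref{eq:master} is \eqref{eq:G}. \qed

\section{Laguerre $\beta$-ensembles}

\subsection{Laguerre $\beta$-ensemble}

Let $m,n\ge1$ and $N=\min\{n,m+1\}$. The ensemble $\mathrm{L}\beta\mathrm{E}_{(m,n)}$ of \cite{DE,Koz} is $\calJ=B^*B$, where $B$ is upper bidiagonal of size $N$, with diagonal entries $\sqrt{\xi_j}$ and superdiagonal entries $\sqrt{\eta_j}$. Here
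\[
\xi_j\sim\chi^2_{\beta(m-j+1)}\quad(1\le j\le N),\qquad
\eta_j\sim\chi^2_{\beta(n-j)}\quad(1\le j\le N-1)
\]
are independent, and $\chi_0^2=0$. So $\xi_N=0$ exactly when $m\le n-1$. The nonzero variables have joint density
\begin{equation}\label{eq:LbE}
\frac{e^{-\frac12\tr\calJ}}{Z_{m,n}}\prod_{j=1}^{\min\{m,n\}}\xi_j^{\beta(m-j+1)/2-1}\prod_{j=1}^{N-1}\eta_j^{\beta(n-j)/2-1},
\end{equation}
where
\[
Z_{m,n}=2^{\beta mn/2}\prod_{j=1}^{\min\{m,n\}}\Gamma\big(\tfrac{\beta(m-j+1)}2\big)\prod_{j=1}^{N-1}\Gamma\big(\tfrac{\beta(n-j)}2\big).
\]

With $\eta_0=0$, we have $b_j=\xi_j+\eta_{j-1}$ and $\alpha_j=\xi_j\eta_j$. These formulas make sense for every real $\xi_N$, and they are triangular in the order $\xi_1,\eta_1,\xi_2,\dots,\xi_N$. Hence (cf.\ \cite[Lemma~2.11]{DE})
\begin{equation}\label{eq:chol}
d\alpha\,db=\xi_1\cdots\xi_{N-1}\,d\xi\,d\eta,\qquad\det\calJ=\xi_1\cdots\xi_N .
\end{equation}
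A nonzero null vector of a Jacobi matrix has nonzero last coordinate. So if $\calJ\ge0$, its upper left block of size $N-1$ is positive definite. By Cholesky factorization, every Jacobi matrix $\calJ\ge0$ therefore comes from a unique $(\xi,\eta)$ with $\xi_N\ge0$ and all other coordinates positive.

\subsection{Eigenvalue density for $m\ge n$}

\begin{theorem}[{\cite[Thm~3.1]{AK}}]\label{thm:L1}
Let $\beta>0$ and $m\ge n$, let $\calJ$ be from $\mathrm{L}\beta\mathrm{E}_{(m,n)}$, and let $l>0$ be independent of $\calJ$ with density $F$. Then the eigenvalues of $\Jl$ lie in $\Omega_n\cap\bbC_+^n$, and their density there is
\[
\frac{1}{Z_{m,n}}\,e^{-\frac12\sum_j\Re z_j}\,\Big|\Re\prod_{j=1}^nz_j\Big|^{\beta(m-n)/2-1}\,l^{1-\beta n/2}F(l)\,D_\beta(\mathbf z),
\]
where $l=\tan\Theta(\mathbf z)$.
\end{theorem}

\begin{proof}
Dividing \eqref{eq:LbE} by the Jacobian in \eqref{eq:chol} shows that $\calJ$ has the law \eqref{eq:Phi} with
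\[
\Phi=Z_{m,n}^{-1}\,e^{-\frac12\tr\calJ}(\det\calJ)^{\beta(m-n+1)/2-1}
\]
if $\calJ>0$, and $\Phi=0$ otherwise. By Lemma~\ref{lem:conf}(a), $\calJ>0$ means $\mathbf z\in\bbC_+^n$. Since $p=\Re h$, we have $\tr\calJ=\sum_j\Re z_j$ and $\det\calJ=\Re\prod_jz_j$. Now apply \eqref{eq:master}.
\end{proof}

\subsection{Eigenvalue density for $m\le n-1$}

\begin{theorem}[{\cite[Thm~3.3]{AK}}]\label{thm:L2}
Let $\beta>0$ and $m\le n-1$, let $\calJ$ be from $\mathrm{L}\beta\mathrm{E}_{(m,n)}$, and fix $l>0$. Then $0$ is a simple eigenvalue of $\Jl$. The other $m$ eigenvalues lie in $\{\mathbf z\in\bbC_+^m:\Theta(\mathbf z)<\arctan l\}$, and their density there is
\[
\frac{l^{1-\beta n/2}}{Z_{m,n}}\,e^{-\frac12\sum_j\Re z_j}\,
\Big|\Im\prod_{j=1}^mz_j-l\Re\prod_{j=1}^mz_j\Big|^{\beta(n-m)/2-1}D_\beta(\mathbf z).
\]
\end{theorem}

\begin{proof}
Here $N=m+1$ and $\xi_N=0$. Let $f=p/z$ and $g=h/z$ as in Lemma~\ref{lem:res}. By Lemma~\ref{lem:conf}(b), $0$ is a simple eigenvalue, and the zeros of $g$ range over exactly the stated set.

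Let $\xi_N$ vary for a moment. By \eqref{eq:jac1} and \eqref{eq:chol}, the map $(\xi,\eta)\mapsto(p,q)$ is injective with Jacobian $\prod_{j=1}^m\xi_j\alpha_j^{m-j}$. At $\xi_N=0$, the only nonzero partial derivative of $p(0)=\pm\xi_1\cdots\xi_N$ is the one in $\xi_N$, and it equals $\pm\xi_1\cdots\xi_m$. Expanding the Jacobian along this row, we find on $\{\xi_N=0\}$ that
\begin{equation}\label{eq:jac3}
df\,dq=\prod_{j=1}^m\alpha_j^{m-j}\,d\xi_j\,d\eta_j .
\end{equation}
Erasing the first column and the (zero) last row of $B$ leaves a triangular matrix $C$ with diagonal entries $\sqrt{\eta_j}$, and $q$ is the characteristic polynomial of $C^*C$. So $|q(0)|=\eta_1\cdots\eta_m$, and \eqref{eq:LbE} equals
\[
Z_{m,n}^{-1}\,e^{-\frac12\tr\calJ}\,|q(0)|^{\beta(n-m-1)/2}\prod_{j=1}^m\alpha_j^{\beta(m-j+1)/2-1}.
\]
Dividing by the Jacobian \eqref{eq:jac3} turns the last product into $R(p,q)^{\beta/2-1}$, by \eqref{eq:Rpq}. In view of \eqref{eq:sing}, the law of $(f,q)$ is thus
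\[
Z_{m,n}^{-1}\,e^{-\frac12\tr\calJ}\,|q(0)|^{\beta(n-m)/2-1}R(f,q)^{\beta/2-1}\,df\,dq .
\]
The map $(f,q)\mapsto g=f+il(f-q)$ is an affine bijection, with $dg=l^m\,df\,dq$. Also $\tr\calJ=\sum_j\Re z_j$, and \eqref{eq:sing} gives
\[
R(f,q)=\frac{R(g,\bar g)}{(2l)^m},\qquad
|q(0)|=\frac1l\,\Big|\Im\prod_jz_j-l\Re\prod_jz_j\Big| .
\]
Substitute these and apply \eqref{eq:vdm} to $g$. The total exponent of $l$ is
\[
-m-m\big(\tfrac\beta2-1\big)-\big(\tfrac{\beta(n-m)}2-1\big)=1-\tfrac{\beta n}2,
\]
as claimed.
\end{proof}

\begin{remark}
The number $\min\{m,n\}!\,Z_{m,n}$ is the constant called $s_{\beta,n,m}$ in \cite{AK} when $m\ge n$, and $t_{\beta,n,m}$ when $m\le n-1$.
\end{remark}

\section{Multiplicative perturbations of the classical ensembles}\label{s:classical}

The reductions in this section are those of \cite[Sect.~4]{AK}. We include them for completeness.

\subsection{Gaussian and Wishart ensembles}

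For $\beta=1,2,4$, let $\mathbb F$ be the reals, the complex numbers or the quaternions, respectively. Let $X$ be an $m\times n$ matrix over $\mathbb F$ whose real components are independent standard normals. Let $H=\frac12(X+X^*)$ with $m=n$ (the Gaussian case), or $H=X^*X$ (the Wishart case).

We quote the Householder tridiagonalization of these matrices (\cite{Tro,DE}; see \cite[Lemmas~1 and~2]{Koz} for this form). Almost surely there is a unitary $S$ over $\mathbb F$ with $Se_1=e_1$ and $SHS^*=\calJ\oplus0_{n-N}$. Here $\calJ$ is from $\mathrm{G}\beta\mathrm{E}_n$ or $\mathrm{L}\beta\mathrm{E}_{(m,n)}$, respectively, and $N$ is its size.

Let $l>0$ and a unit vector $u\in\mathbb F^n$ be jointly independent of $H$, and put $M=I_n+l\,u\,i\,u^*$. For $\beta=1,2$ this is $I_n+i\Gamma$, with $\Gamma$ a general positive semidefinite matrix of rank one over $\mathbb F$. For $\beta=4$, $M-I_n$ is a general skew-Hermitian matrix of rank one \cite[Thm~5.3.6]{Rod}, and eigenvalues refer to the complex representation of size $2n$.

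\begin{corollary}\label{cor}
For $\beta=1,2$, the spectrum of $MH$ has the same law as that of $\Jl\oplus0_{n-N}$, with $\calJ$ independent of $l$. For $\beta=4$, the complex conjugate of this spectrum has to be adjoined. Hence it is given by Theorem~\ref{thm:G} in the Gaussian case and by Theorem~\ref{thm:L1} in the Wishart case with $m\ge n$, provided that $l$ has a density. In the Wishart case with $m\le n-1$ it is given, conditionally on $l$, by Theorem~\ref{thm:L2}.
\end{corollary}

\begin{proof}
Choose a unitary $V$ over $\mathbb F$, depending only on $u$, with $Ve_1=u$. By invariance, $V^*HV$ has the law of $H$ and is independent of $l$. Let $S$ tridiagonalize it. Since $Se_1=e_1$,
\[
SV^*(MH)VS^*=(I_n+ile_1e_1^*)(\calJ\oplus0_{n-N})=\Jl\oplus0_{n-N}.
\]
For $\beta=4$ the right-hand side has complex entries, so its complex representation is similar to the direct sum of this matrix and its complex conjugate.
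\end{proof}

\subsection{Chiral Gaussian ensembles}

The perturbed chiral matrix is
\[
H_\times=\begin{pmatrix}M&0\\0&I_m\end{pmatrix}\begin{pmatrix}0&X^*\\X&0\end{pmatrix}.
\]
For $\beta=1,2$, taking a Schur complement gives
\[
\det(zI_{n+m}-H_\times)=z^{m-n}\det(z^2I_n-MX^*X).
\]
For $\beta=4$ the same identity holds for the complex representations, with $m$ and $n$ doubled. The nonzero eigenvalues of $H_\times$ are therefore the square roots, taken with both signs, of the nonzero eigenvalues in the Wishart case of Corollary~\ref{cor}.

\end{document}
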